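\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The complexity of nonconvex splitting with global, local\\ and stationary proximal points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods are known to converge asymptotically on sums of Clarke regular Lipschitz functions with no smooth or weakly convex component, even if the proximal subproblems are solved only to stationarity. We determine what these two relaxations cost. First, getting near an approximately stationary point of the sum takes a number of exact proximal evaluations that is exponential in the dimension, even if one of the two terms is convex. Second, for the termwise Goldstein relaxation of stationarity, with radius $\delta$ and tolerance $\varepsilon$, the complexity is dimension-free and depends on how the subproblems are solved. For normalized problems and $\varepsilon\le\delta\le1$, it is $\Theta(\delta^{-1}\varepsilon^{-3/2})$ with global minimizers, $\Theta(\delta^{-1}\varepsilon^{-2})$ with local minimizers no worse than a warm start, and $\Theta(\delta^{-1}\varepsilon^{-3})$ with arbitrary stationary points. The last rate is that of subgradients alone. The lower bounds hold for all randomized algorithms, and one single-loop splitting method with momentum attains all three.
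\end{abstract}

\section{Introduction}

We study how much work is needed to solve structured nonconvex problems by proximal splitting. The basic model is
\begin{equation}\label{eq:two}
\min_{x\in\R^d}\; F(x):=f_1(x)+f_2(x),
\end{equation}
where $f_1,f_2$ are $L$-Lipschitz continuous and Clarke regular, and $F(0)-\inf F\le\Delta$. Our algorithm also covers the composite model
\begin{equation}\label{eq:three}
\min_{x\in\R^d}\; f(Ax)+g(Bx)+h(x),
\end{equation}
with linear maps $A$ and $B$.

The standard nonconvex analyses of the Douglas--Rachford and Davis--Yin methods \cite{LP,TP,BZ} allow one proximal term to be arbitrary, provided the other has a Lipschitz gradient. Atenas and Solodov \cite{AS} showed that this trade-off can be dropped. With vanishing stepsizes and under a Sard-type condition, bounded Davis--Yin and primal-dual iterates accumulate at stationary points as soon as every term is locally Lipschitz and Clarke regular. Moreover, each proximal step may return any \emph{stationary point} of its subproblem. These theorems are asymptotic, and they leave two questions. Is the trade-off also unnecessary for finite-time guarantees? Is anything lost by not minimizing the subproblems?

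The answers depend on the stopping criterion. For weakly convex objectives, one can get near a point with a small subgradient at a dimension-free polynomial rate \cite{DD}. For general Lipschitz objectives, Kornowski and Shamir \cite{KS} proved that this takes exponentially many calls to a \emph{local} oracle. Their theorem does not cover splitting, since each proximal step solves a global optimization problem.

A tractable alternative uses the Goldstein subdifferential $\partial_\delta$, the convex hull of the subgradients within distance $\delta$ \cite{Gol}. Subgradient methods reach $\dist(0,\partial_\delta F(x))\le\varepsilon$ in $O(\delta^{-1}\varepsilon^{-3})$ steps \cite{ZLJSJ,DDLPY,CMO}. Kornowski \cite{K} recently proved that this is optimal among zero-respecting first-order algorithms. A splitting method obtains the subgradients of different terms at different points, so its natural certificate is the termwise condition
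\begin{equation}\label{eq:stat}
\dist\big(0,\;\partial_\delta f_1(x)+\partial_\delta f_2(x)\big)\le\varepsilon .
\end{equation}
Methods based on Moreau envelopes \cite{LPT,BW} give certificates of this kind. The best bound we know of is $O(\delta^{-1}\varepsilon^{-2})$; it uses global proximal points and needs no convex hulls, see \cite{ZMPT} and the references therein.

Our first result is that some trade-off is necessary for getting near stationary points of the sum. Even with global proximal points for all stepsizes, and with $f_2$ a multiple of the absolute value of one coordinate, exponentially many calls are required (Theorem~\ref{t:exp}).

Our main result (Theorem~\ref{t:main}) gives the number of calls needed to reach \eqref{eq:stat}, up to absolute constants. For $\varepsilon/L$ small and $\varepsilon\Delta/L^2\le\delta\le\Delta/L$, it is
\[
\frac{\Delta}{\delta\varepsilon}\Big(\frac L\varepsilon\Big)^{\alpha},
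\]
where the exponent $\alpha$ is determined by what the proximal step returns:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Output of the proximal step & $\alpha$\\ \hline
a global minimizer of the subproblem & $1/2$\\ \hline
a local minimizer no worse than a warm start & $1$\\ \hline
an arbitrary stationary point & $2$\\ \hline
\end{tabular}
\end{center}
Thus three oracles that have the same asymptotic theory differ by powers of $L/\varepsilon$. In the worst case, stationary proximal points give no advantage over subgradients.

Section~\ref{s:prelim} defines the oracles. Section~\ref{s:exp} proves the exponential bound. Section~\ref{s:alg} presents the splitting method, and Section~\ref{s:lower} proves that it is optimal for each of the three oracles.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Variational analysis tools}

Norms are Euclidean, $\bar B(x,r)$ is a closed ball, and $(\cdot)_+$ is the entrywise positive part. We write $\partial$ for the Clarke subdifferential and use its sum, chain and maximum rules \cite[Section 2.3]{Cl}. Finite convex functions and $C^1$ functions are Clarke regular, and finite sums and maxima preserve regularity. The Goldstein subdifferential is
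\[
\partial_\delta\phi(x)=\conv\bigcup_{y\in\bar B(x,\delta)}\partial\phi(y).
\]

\begin{definition}
A point $x$ is $(\delta,\varepsilon)$-stationary for \eqref{eq:two} if \eqref{eq:stat} holds. It is $(\delta,\varepsilon)$-stationary for \eqref{eq:three} if
$\dist\big(0,A^*\partial_\delta f(Ax)+B^*\partial_\delta g(Bx)+\partial_\delta h(x)\big)\le\varepsilon$.
\end{definition}

As $\delta,\varepsilon\to0$, cluster points of $(\delta,\varepsilon)$-stationary points of \eqref{eq:two} satisfy $0\in\partial f_1(x)+\partial f_2(x)=\partial F(x)$. To show that $x$ is \emph{not} $(\delta,\varepsilon)$-stationary, it suffices to find $v\ne0$ and numbers $m_1,m_2$ with $m_1+m_2<-\varepsilon\|v\|$ such that $\ip{g}{v}\le m_i$ for every subgradient $g$ of $f_i$ on $\bar B(x,\delta)$. We call $\ip gv$ a \emph{slope} of $f_i$ along $v$.

\subsection{Proximal oracles}

For a Lipschitz function $\phi$, a center $z$ and a stepsize $t>0$, the proximal objective is
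\[
Q(y)=\phi(y)+\frac1{2t}\|y-z\|^2 .
\]
Its set of minimizers, $\prox_{t\phi}(z)$, is nonempty and compact.

\begin{definition}\label{d:oracles}
A \emph{global} oracle returns a point of $\prox_{t\phi}(z)$. A \emph{local} oracle also receives a warm start $w$, and returns a local minimizer $y$ of $Q$ with $Q(y)\le Q(w)$. A \emph{stationary} oracle returns a point $y$ with $(z-y)/t\in\partial\phi(y)$.
\end{definition}

The stationary oracle is the stationary proximal map of \cite{AS}. An algorithm for \eqref{eq:two} may call proximal oracles of the given type for $f_1$ and $f_2$. It may also call a first-order oracle, which returns $f_i(z)$ and $\partial f_i(z)$. The algorithm may be randomized, and its centers, stepsizes, warm starts and output are unrestricted. As in \cite{AS}, it must work whichever admissible answers it receives. All selections are assumed measurable, and in our constructions ties between minimizers are broken lexicographically.

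The \emph{complexity} of an oracle type is the least number of calls with which some algorithm outputs a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$, on every instance of \eqref{eq:two} in every dimension.

A proximal step with a large stepsize can explore a large region. The next lemma is our tool against this. Adding a concave ridge in one extra variable $s$ forces long steps to land at large $|s|$, where we can arrange that there is nothing to learn.

\begin{lemma}\label{l:ridge}
Let $G:\R\to\R$ be $\ell$-Lipschitz, $K\ge2\ell$, $K,\eta>0$, and $m(s)=\sqrt{s^2+\eta^2}$. If $s$ minimizes $G(\cdot)-Km(\cdot)+(\cdot-z)^2/(2t)$, then $t\le 8m(s)/K$.
\end{lemma}

\begin{proof}
Compare $s$ with $s+u$ and $s-u$, where $u>0$, and add the two inequalities. Since $m(s+u)+m(s-u)\ge2u$,
\[
0\le 2\ell u-2Ku+2Km(s)+u^2/t\le -Ku+2Km(s)+u^2/t .
\]
Take $u=Kt/2$.
\end{proof}

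\section{Intractability without smoothness or weak convexity}\label{s:exp}

Following Kornowski and Shamir \cite{KS}, we hide the minimizer of a function at the bottom of nested neighborhoods, and attach to it a descending cone with a random axis. Lemma~\ref{l:ridge} lets us hide both from global proximal steps.

\subsection{The hard instance}

Fix positive integers $d,n$ and set
\[
J=16(n+1),\quad \lambda_k=100^{-k},\quad \eta=\lambda_J/50,\quad K=20000,\quad m(s)=\sqrt{s^2+\eta^2}.
\]
We write $w=(x,s)\in\R^d\times\R$ and identify $\R^d$ with $\R^d\times\{0\}$. Given signs $\omega\in\{\pm1\}^J$, let $c_0=0$ and $c_k=c_{k-1}+\omega_k\lambda_{k-1}e_1/8$. Define a $C^1$ curve $c$ on $[0,\infty)$ as follows. It equals $c_J$ on $[0,\lambda_J]$ and $c_0$ on $[1,\infty)$. On $[\lambda_k,\lambda_{k-1}]$ it is the cubic that joins $c_k$ to $c_{k-1}$ with zero derivative at both ends. Then $\|c'\|\le1/2$, so the equation
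\[
\|w-c(\lambda)\|=\lambda
\]
has a unique solution $\lambda=:H(w)\ge0$.

Write $u=w-c_J$. Near $u=0$ we have $H(w)=\|u\|$. For $u\neq0$, the implicit function theorem gives $\nabla H=e/(1+\ip e{c'(\lambda)})$, where $e=(w-c(\lambda))/\lambda$. Since $\|c(\lambda)-c_J\|\le\lambda/2$, we have $\ip eu\ge\lambda/2$ and $\|u\|\le3\lambda/2$. Therefore
\begin{equation}\label{eq:H}
\|\nabla H(w)\|\le2,\qquad \ip{\nabla H(w)}{u}\ge\tfrac29\|u\| .
\end{equation}

Let $\psi$ be a $C^1$ function with $\psi=0$ on $(-\infty,-2\eta]$, $0\le\psi'\le1$, and $\psi'=1$ on $[-\eta,\infty)$. For a unit vector $v\in\R^d$, define
\[
a(w)=\ip vu-\tfrac34\|u\|,\qquad G=\max\{H-12\psi(a),\,-48\},
\]
\[
f_1(w)=G(w)-Km(s),\qquad f_2(w)=2K|s| .
\]

\begin{lemma}\label{l:exp-instance}
The function $G$ is $23$-Lipschitz, and $(f_1,f_2)$ is an instance of \eqref{eq:two} with $L=2K$ and $\Delta=49$. If $\dist(0,\partial F(w))\le1/5$, then $a(w)\ge3$.
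\end{lemma}

\begin{proof}
The function $a$ is $7/4$-Lipschitz, which with \eqref{eq:H} gives the Lipschitz constants. The function $H-12\psi(a)$ is convex near $u=0$ and $C^1$ elsewhere, so $f_1$ is regular. Also $F\ge-48-K\eta$ and $F(0)\le1-K\eta$.

Suppose $a(w)<3$. Then $\psi(a(w))<4$, so $G=H-12\psi(a)$ near $w$. If $s\ne0$, the last coordinate of every subgradient of $F$ has absolute value at least $K-23$. Now let $s=0$, so that $u$ and $v$ both lie in $\R^d$. If $a(w)\ge-\eta$, every slope of $F$ along $v$ is at most $2-12+9=-1$. If $a(w)<-\eta$, then $u\neq0$ and $\ip{\nabla a(w)}u=a(w)<0$. By \eqref{eq:H}, every slope of $F$ along $u/\|u\|$ is then at least $2/9>1/5$.
\end{proof}

For a closed set $D\subseteq\R^{d+1}$, define its \emph{shadow}
\[
D^\sharp=\{x'\in\R^d:\ \|x'-x\|\le m(s)/100\text{ for some }(x,s)\in D\}.
\]

\begin{lemma}\label{l:shadow}
Let $G_1,G_2$ be $23$-Lipschitz functions that agree outside $D$, and let $z=(z_x,z_s)$ with $z_x\notin D^\sharp$. Then $G_1-Km$ and $G_2-Km$ agree near $z$ and have the same proximal points at $z$, for every $t>0$.
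\end{lemma}

\begin{proof}
The first claim holds because $z\notin D$. Let $(x,s)$ be a proximal point of either function. Optimality in $x$ and Lemma~\ref{l:ridge} give $\|x-z_x\|\le23t\le m(s)/100$, so $(x,s)\notin D$. Both proximal sets are therefore the set of minimizers, over the complement of $D$, of the same function.
\end{proof}

\subsection{The exponential lower bound}

\begin{theorem}\label{t:exp}
Let $n+1\le e^{d/8}/8$. For every randomized algorithm that makes $n$ calls to first-order and global proximal oracles, there is an instance of \eqref{eq:two} on $\R^{d+1}$, with $L=40000$, $\Delta=49$ and $f_2(x,s)=L|s|$, for which the following holds. With probability at least $3/4$, the output is at distance more than $1$ from every point $w$ with $\dist(0,\partial F(w))\le1/5$.
\end{theorem}

\begin{proof}
Draw $\omega$ and $v$ uniformly and independently. By averaging, it suffices to treat deterministic algorithms. Calls on $f_2$ carry no information. We count the output as an additional query.

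First run the algorithm with $H$ in place of $G$. Let $B_k=\bar B(c_k,2\lambda_k)\subseteq\R^d$. These balls are nested. Given $\omega_1,\dots,\omega_{k-1}$, the two possible balls $B_k$ are disjoint. Outside the ball of $\R^{d+1}$ with center $c_k$ and radius $\lambda_k$, the function $H$ depends only on $\omega_1,\dots,\omega_k$. The shadow of that ball lies in $B_k$. So by Lemma~\ref{l:shadow}, these $k$ signs determine the answer to any query with $z_x\notin B_k$.

For each query, disclose further signs one at a time, until $z_x\notin B_k$ for the number $k$ of disclosed signs, or $k=J$. Each new sign stops this process with conditional probability at least $1/2$. The expected total number of disclosed signs is thus at most $2(n+1)=J/8$. A query with $z_x\in B_J$ discloses all $J$ signs, so such a query occurs with probability at most $1/8$.

This run does not depend on $v$. For a fixed unit vector $e$, the probability that $\ip ve\ge1/2$ is at most $e^{-d/8}$ \cite[Lemma 2.2]{Ba}. Hence, with probability at least $3/4$, every query has $z_x$ outside
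\[
S=B_J\cup\{x:\ \ip v{x-c_J}\ge\|x-c_J\|/2\}.
\]

The functions $G$ and $H$ agree outside $D=\{a\ge-2\eta\}$. We claim that $D^\sharp\subseteq S$. Let $\|x'-x\|\le m(s)/100$ with $(x,s)\in D$, and note that $m(s)\le\|u\|+\eta$. If $\|u\|\le40\eta$, then $\|x'-c_J\|\le41\eta$, so $x'\in B_J$. Otherwise $\ip vu\ge0.7\|u\|$ and $\|x'-x\|\le0.02\|u\|$. Then $\ip v{x'-c_J}\ge0.68\|u\|$ and $\|x'-c_J\|\le1.02\|u\|$, which proves the claim.

By Lemma~\ref{l:shadow}, with probability at least $3/4$ the run on $G$ coincides with the run on $H$, and its output lies outside $D$. The output then has $a<0$. As $a$ is $7/4$-Lipschitz, Lemma~\ref{l:exp-instance} completes the proof.
\end{proof}

\begin{remark}
If $f_2$ has an $\ell$-Lipschitz gradient, forward-backward splitting finds $w$ with $\dist(0,\partial F(w))\le\varepsilon$ in $O(\ell\Delta/\varepsilon^2)$ steps, whatever $f_1$ is. Theorem~\ref{t:exp} shows that convexity of $f_2$ cannot replace this smoothness.
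\end{remark}

\section{A three-block splitting method with momentum}\label{s:alg}

We now turn to $(\delta,\varepsilon)$-stationarity. In model \eqref{eq:three}, we give each block a different oracle.

\begin{assumption}\label{as}
The functions $f,g,h$ are Lipschitz continuous with constants $L_f,L_g,L_h$, the function $h$ is Clarke regular, and $\|A\|,\|B\|\le1$. The objective at $x^0$ exceeds its infimum by at most $\Delta>0$. We have a global oracle for $f$, a local oracle for $g$, and subgradients of $h$.
\end{assumption}

Algorithm~\ref{a:main} works with the function
\[
\Psi(x,y)=\min_u\Big\{f(u)+\frac{\|Ax-u\|^2}{2t}\Big\}+g(y)+\frac{\|Bx-y\|^2}{2\tau}+h(x).
\]
It alternates an inertial step of exponentially distributed length with a gradient-type step. This device comes from continuized acceleration \cite{Ev,HADHR} and from the random scaling of \cite{ZC}. For objectives with Lipschitz gradient and Hessian, an accelerated Goldstein rate appears in \cite{CMO}.

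\begin{algorithm}[!ht]
\caption{Splitting with momentum for problem \eqref{eq:three}.\label{a:main}}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$x^0$, $t>0$, and integers $T\ge n\ge2$. Set $\tau=nt$, $\eta=t/24$, $y^0=Bx^0$, $p^0=0$.}
\For{$k=0,\dots,T+n-1$}{
Step 1. Draw an independent exponential variable $\zeta_k$ of mean $1$, and set $w^k=x^k-\eta\zeta_kp^k$.

Step 2. Compute $u^k\in\prox_{tf}(Aw^k)$ and $s_h^k\in\partial h(w^k)$. Set $s_f^k=(Aw^k-u^k)/t$.

Step 3. Obtain $y^{k+1}$ from the local oracle for $g$, with center $(Bw^k+y^k)/2$, stepsize $\tau/2$ and warm start $y^k$.

Step 4. Set $e^k=A^*s_f^k+B^*(Bw^k-y^{k+1})/\tau$ and $x^{k+1}=w^k-\frac t2e^k$.

Step 5. Set $v^k=A^*s_f^k+B^*(Bw^k-y^k)/\tau+s_h^k$ and $p^{k+1}=(1-\frac1n)(p^k+v^k)$.
}
\Output{$x^m$, with $m$ drawn independently and uniformly from $\{0,\dots,T-1\}$.}
\end{algorithm}

\subsection{The energy inequality}

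Write $D^k=y^{k+1}-y^k$ and $V_k=\Psi(x^k,y^k)+\frac\eta2\|p^k\|^2$. The iterates are bounded by polynomials in the $\zeta_k$, so all expectations below are finite.

\begin{proposition}\label{p:energy}
Under Assumption~\ref{as},
\[
\E V_{k+1}+\E\Big[\frac\eta n\|p^{k+1}\|^2+\frac t{16}\|e^k\|^2+\frac{\|D^k\|^2}{4\tau}\Big]\le\E V_k+tL_h^2 .
\]
\end{proposition}

\begin{proof}
Condition on the past, and let $\varphi(\zeta)=\Psi(x^k-\eta\zeta p^k,y^k)$. For almost every $\zeta$, each term of $\varphi$ is differentiable. Suppose $\zeta_k$ is such a value. The first term of $\Psi$ is majorized by the quadratic obtained by fixing $u=u^k$, with equality at $w^k$. Its derivative along the line is therefore $-\eta\ip{A^*s_f^k}{p^k}$. By regularity, applied in the directions $\pm p^k$, the derivative of the last term is $-\eta\ip s{p^k}$ for every $s\in\partial h(w^k)$. Hence $\varphi'(\zeta_k)=-\eta\ip{v^k}{p^k}$ almost surely. Integration by parts gives $\E\varphi(\zeta_k)-\varphi(0)=\E\varphi'(\zeta_k)$, so
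\begin{equation}\label{eq:e1}
\E\Psi(w^k,y^k)=\E\Psi(x^k,y^k)-\eta\,\E\ip{v^k}{p^k}.
\end{equation}

Up to a constant, the proximal objective in Step 3 is $\Psi(w^k,\cdot)+\|\cdot-y^k\|^2/(2\tau)$. Thus
\begin{equation}\label{eq:e2}
\Psi(w^k,y^{k+1})\le\Psi(w^k,y^k)-\|D^k\|^2/(2\tau).
\end{equation}
Fixing $u=u^k$ again and using $1/t+1/\tau\le2/t$, we get
\begin{equation}\label{eq:e3}
\Psi(x^{k+1},y^{k+1})-\Psi(w^k,y^{k+1})\le-\frac t4\|e^k\|^2+\frac t2L_h\|e^k\|\le-\frac t8\|e^k\|^2+\frac t2L_h^2 .
\end{equation}
Finally, $\|p^k+v^k\|^2\ge(1+2/n)\|p^{k+1}\|^2$ and $v^k=e^k+B^*D^k/\tau+s_h^k$. Hence
\begin{equation}\label{eq:e4}
\Big(\frac\eta2+\frac\eta n\Big)\|p^{k+1}\|^2\le\frac\eta2\|p^k\|^2+\eta\ip{v^k}{p^k}+\frac t{16}\Big(\|e^k\|^2+\frac{\|D^k\|^2}{\tau^2}+L_h^2\Big).
\end{equation}
Take expectations, add \eqref{eq:e1}--\eqref{eq:e4}, and use $t\le\tau$.
\end{proof}

\subsection{Complexity of Algorithm~\ref{a:main}}

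\begin{theorem}\label{t:upper}
Let Assumption~\ref{as} hold. Set $r=\delta/100$, $\kappa=\varepsilon/400$ and
\[
n=\Big\lceil\max\Big\{2,\ \sqrt{\frac{L_f}\kappa},\ \frac{L_g}\kappa,\ \frac{L_h^2}{\kappa^2}\Big\}\Big\rceil,\qquad t=\frac r{n^2\kappa},\qquad T=n\Big\lceil\frac{\Delta+r(L_f+L_g)}{r\kappa}\Big\rceil .
\]
Then Algorithm~\ref{a:main} makes at most $2T$ calls to each oracle, and its output is $(\delta,\varepsilon)$-stationary with probability at least $3/4$.
\end{theorem}

\begin{proof}
The parameters satisfy $tL_f\le r$, $\tau L_g\le r$ and $tL_h^2\le r\kappa/n$. By Lipschitz continuity, $\Psi(x,y)$ is at least the objective at $x$ minus $(tL_f^2+\tau L_g^2)/2$. Also, $V_0$ is at most the objective at $x^0$. So $V_0-V_{T+n}\le Tr\kappa/n$. Summing Proposition~\ref{p:energy} over $k<T+n$, we find that the bracketed terms have total expectation at most $3Tr\kappa/n$. Since $m$ is uniform, Jensen's inequality gives, for $0\le i\le n$,
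\begin{equation}\label{eq:avg}
\E\|p^{m+i}\|\le9n\kappa,\qquad \frac t2\,\E\|e^{m+i}\|\le\frac{3r}n,\qquad \E\|D^{m+i}\|\le\frac{4r}n=4\tau\kappa .
\end{equation}

The optimality conditions in Steps 2 and 3 give $s_f^k\in\partial f(u^k)$ and
\[
s_g^k:=(Bw^k-y^{k+1}-D^k)/\tau\in\partial g(y^{k+1}).
\]
Consequently $\|u^k-Aw^k\|\le r$ and $\|y^{k+1}-Bw^k\|\le r+\|D^k\|$. In the rest of the proof, sums run over $m\le k<m+n$. Let
\[
S=\sum_k\Big(\eta\zeta_k\|p^k\|+\frac t2\|e^k\|+\|D^k\|\Big),\qquad q=\frac1n\sum_k\big(A^*s_f^k+B^*s_g^k+s_h^k\big).
\]
For these $k$, the points $u^k$, $y^{k+1}$ and $w^k$ are within $S+r$ of $Ax^m$, $Bx^m$ and $x^m$, respectively. Thus $x^m$ is $(S+r,\|q\|)$-stationary.

By \eqref{eq:avg}, $\E S\le8r$. The $k$-th summand of $q$ equals $v^k-2B^*D^k/\tau$, and Step 5 gives
\[
\sum_kv^k=p^{m+n}-p^m+\frac1{n-1}\sum_kp^{k+1}.
\]
So $\E\|q\|\le18\kappa+18\kappa+8\kappa=44\kappa$. By Markov's inequality, with probability at least $3/4$ we have both $S\le64r$ and $\|q\|\le352\kappa$.
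\end{proof}

\begin{remark}
The proof uses only that $y^{k+1}$ is stationary for its subproblem and no worse than the warm start. It does not use local minimality, nor regularity of $f$ and $g$.
\end{remark}

\section{Optimality for each proximal oracle}\label{s:lower}

Throughout this section, $\Lambda,M,N$ are positive integers with $M\le\Lambda^2$, $N\ge32$ and $N$ divisible by $4$. We construct instances with Lipschitz constant $O(\Lambda)$ and gap $O(M)$ on which a $(1,1/10)$-stationary point requires $MN/24$ calls. They have $M$ blocks of $N$ hidden directions, and each call uncovers at most three directions. What depends on the oracle is the admissible block size: $N\le\Lambda^{1/2}$, $N\le\Lambda$ or $N\le\Lambda^2$.

The chain of blocks follows the architecture of \cite{K}. The minimum of shifted coordinates is the classical function of \cite{NY}, and random rotations are used as in \cite{WS,CDHS}. The additional ingredients are Lemma~\ref{l:ridge} and a staircase, which creates local solutions of the proximal subproblems without creating stationary points of the problem.

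\subsection{The common framework}\label{ss:frame}

Let $U$ be a uniformly random $d\times MN$ matrix with orthonormal columns. Consider a deterministic adaptive procedure with two kinds of steps. It may \emph{submit} a vector $z\in\R^d$ and learn $U^*z$, or it may \emph{expose} a column of $U$ and learn that column. Let $E$ be the span of the vectors submitted or exposed so far, and $P_E$ the orthogonal projection onto $E$. The procedure knows $U^*$ on $E$.

\begin{lemma}\label{l:hidden}
Fix $\zeta>0$ and a bound $n$ on the number of steps. If $d$ is large enough, then with probability at least $3/4$ we have $\|P_Eu\|\le\zeta$ at every stage and for every unexposed column $u$.
\end{lemma}

\begin{proof}
We may assume $\zeta^2\le1/(4n)$. A step that enlarges $E$ adds a unit vector $e\perp E$, and increases $\|P_Eu\|^2$ by $\ip eu^2$.

Given the history, the law of $U$ is invariant under orthogonal maps that fix $E$ pointwise. For a submission, $e$ is determined by the history, so $\E\ip eu^2\le1/(d-n)$. Take $d-n\ge8nMN/\zeta^2$. With probability at least $3/4$, these increments sum to at most $\zeta^2/2$ over all submissions and all columns.

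Suppose a column $u'\ne u$ is exposed and the bound has held so far. Then
\[
\ip eu^2=\frac{\ip{P_Eu'}{P_Eu}^2}{1-\|P_Eu'\|^2}\le2\zeta^4\le\frac{\zeta^2}{2n}.
\]
The claim follows by induction on the steps.
\end{proof}

\paragraph{The chain.}
Index the columns as $u_{li}$, with $1\le l\le M$ and $1\le i\le N$. For $x\in\R^d$, write $\xi_{li}=\sqrt N\ip{u_{li}}x$ and $\xi_l=(\xi_{li})_i$. The instances also have variables $r$ and $s$, which are not rotated.

Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $\theta'\le2$. Let $\sigma(s)=\int_0^{|s|}\theta(u-1)\,du$. Then $\sigma=0$ on $[-2,2]$, $|\sigma'|\le1$ and $\sigma(s)\ge|s|-3$. Define the progress $c_l$ and the target $a_l$ of block $l$ by
\[
c_l=\frac1N\sum_{i=1}^N\theta\Big(\frac{\xi_{li}-\sigma/\Lambda}{100}\Big),\qquad a_1=500,\qquad a_{l+1}=600\,\theta(4c_l)-100\quad(l<M).
\]
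Each $c_l$ is $1/50$-Lipschitz in $x$. Moreover,
\begin{equation}\label{eq:a}
0\le N\,\frac{\partial a_{l+1}}{\partial\xi_{li}}\le96,\quad\text{and this derivative vanishes if }\xi_{li}\le100+\sigma/\Lambda .
\end{equation}
So the vector $a=(a_l)$ is $96$-Lipschitz in $x$, and each $a_l$ is $96/\Lambda$-Lipschitz in $s$.

\begin{lemma}\label{l:front}
Let $\sigma=0$ and $c_M(\bar x)\le1/4$. There is a block $j$ such that, throughout $\bar B(\bar x,1)$, we have $a_j=500$ and at least $N/4$ entries of $\xi_j$ are below $200$.
\end{lemma}

\begin{proof}
Take the first $j$ with $c_j(\bar x)\le2/3$. On the ball, $c_j\le3/4$, and $c_{j-1}\ge1/2$ if $j>1$.
\end{proof}

\paragraph{The staircase.}
For $\pi>0$, let $q_\pi(u)=\pi\,\theta(4u/\pi-2)$ on $[0,\pi]$, extended by $q_\pi(u+\pi)=q_\pi(u)+\pi$. This function is smooth and is constant on the first three quarters of each period. It satisfies $0\le q_\pi'\le8$ and $|q_\pi(u)-u|\le\pi$.

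\paragraph{The cutoff and the convex term.}
Each construction starts from a function $H$ such that, for an absolute constant $C$,
\begin{equation}\label{eq:Hprop}
H\text{ is }C\Lambda\text{-Lipschitz},\qquad H\ge-500M,\qquad |H|\le CM\ \text{ when }(x,s)=0 .
\end{equation}
For $R\ge M$, let $\chi(x,s)=1-\theta(\|(x,s)\|/(2R))$. It equals $1$ for $\|(x,s)\|\le2R$ and $0$ for $\|(x,s)\|\ge4R$. Also $\nabla_x\chi=-\kappa x$, where $0\le\kappa=\kappa(x,s)\le R^{-2}$. By \eqref{eq:Hprop}, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
\chi H\text{ is }C_0\Lambda\text{-Lipschitz},\qquad |H|\le C_0\Lambda R\ \text{ when }\|(x,s)\|\le5R .
\end{equation}
We set $K=\max\{10^6,160C_0\}$, $R=200K\Lambda MN^2$ and
\[
f_2=K\Lambda\big(2|s|+(\|x\|-R)_+\big).
\]

In both constructions, $f_1$ will be $8C_0\Lambda$-Lipschitz in $x$ and $(K+C_0)\Lambda$-Lipschitz in $s$. Then every $(1,1/10)$-stationary point satisfies
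\begin{equation}\label{eq:inner}
|\bar s|\le1,\qquad\|\bar x\|\le R+1 .
\end{equation}
Indeed, if $|\bar s|>1$, then $f_2$ has slope $-2K\Lambda$ toward $s=0$ throughout the unit ball around the point. If $\|\bar x\|>R+1$, its slopes along $-\bar x/\|\bar x\|$ are at most $-K\Lambda/2$ there. Neither can be offset by $f_1$. On the unit ball around a point satisfying \eqref{eq:inner}, we have $\chi=1$ and $\sigma=0$.

At such a point, call an entry \emph{large} if $\xi_{li}(\bar x)>10N^2$. Large entries exceed $9N^2$ on $\bar B(\bar x,1)$. For $v\in[0,2]^M$ with $\|v\|\le2$, let $\hat v$ be the vector in the range of $U$ along which large entries stay fixed and every other $\xi_{li}$ grows at rate $v_l$. Then $\|\hat v\|\le\|v\|$, and $\ip{\hat v}x\le22MN^2$ on the ball. By the choice of $R$,
\begin{equation}\label{eq:f2slope}
\text{the slopes of $f_2$ along $\hat v$ are at most $1/6$ on the unit ball.}
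\end{equation}

\paragraph{The simulation.}
We answer the calls of a deterministic algorithm by a procedure as in Lemma~\ref{l:hidden}. We submit the $x$-part of every query point, of every warm start, and of the output. Calls on $f_2$ need no knowledge of $U$.

At each stage there is a \emph{current} block $j$, initially $j=1$. Earlier blocks are fully exposed, and later blocks are not exposed at all. A call may expose at most three columns, all in the current block. When a call ends with at least $N/8$ columns of that block exposed, we expose the rest of it and pass to the next block. So each block lasts at least $N/24$ calls, and during a call the current block has at most $N/4$ exposed columns. Consequently,
\begin{equation}\label{eq:later}
\begin{gathered}
\text{if all unexposed entries lie in $[-1,1]$, then $a_l=-100$ for $l>j$,}\\
\text{and $a$ is locally independent of the unexposed entries.}
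\end{gathered}
\end{equation}

Put $\rho=1/(20MN)$. On the event of Lemma~\ref{l:hidden} with $\zeta=\rho/(5R\sqrt N)$, at every stage
\begin{equation}\label{eq:good}
|\xi_{li}(x)|\le\rho\quad\text{for all unexposed $(l,i)$ and all $x\in E$ with $\|x\|\le5R$.}
\end{equation}
We say that an oracle for $f_1$ can be \emph{simulated} if, as long as \eqref{eq:good} holds, the procedure can produce an admissible answer to every call within these rules.

\subsection{Global and local proximal points}\label{ss:gl}

Let $N\le\Lambda$. The variables are $(x,r,s)\in\R^d\times\R^M\times\R$. With $q=q_{4/N}$, define
\[
\beta_l=\min_i\Big(\xi_{li}+\frac iN\Big),\qquad b_l=r_l+q(\beta_l-r_l),\qquad p_l=a_l-b_l-\sigma .
\]
Note that $|b_l-\beta_l|\le1$. Let $\Gamma=\{\gamma\in[0,1]^M:\sum_l\gamma_l\le\Lambda\}$ and
\[
H=\max_{\gamma\in\Gamma}\ip\gamma p-\sum_la_l,\qquad f_1=\chi H-K\Lambda\sqrt{1+s^2}.
\]
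Since $q$ is nondecreasing, $f_1$ is a maximum of finitely many $C^1$ functions, and hence is regular. Every subgradient of $H$ has the form
\begin{equation}\label{eq:sub}
\sum_l(\gamma_l-1)\nabla a_l-\sum_l\gamma_l\Big[\nabla\sigma+(1-q_l')\nabla r_l+q_l'\sum_i\mu_{li}\nabla\xi_{li}\Big].
\end{equation}
Here $\gamma\in\Gamma$ attains the maximum, $q_l'=q'(\beta_l-r_l)$, and $\mu_l$ is a probability vector supported on the indices that attain $\beta_l$. In particular, $\gamma_l=0$ if $p_l<0$. Since $\|\gamma\|\le\sqrt\Lambda$, $N\le\Lambda$ and $M\le\Lambda^2$, the vector \eqref{eq:sub} has norm $O(\Lambda)$. The other two properties in \eqref{eq:Hprop} are immediate.

\begin{lemma}\label{l:nonstat1}
No point satisfying \eqref{eq:inner} and $c_M\le1/4$ is $(1,1/10)$-stationary.
\end{lemma}

\begin{proof}
Take $j$ from Lemma~\ref{l:front}. On the unit ball around the point, $p_j\ge500-202>0$. So every maximizing $\gamma$ has $\gamma_j=1$ or $\sum_l\gamma_l=\Lambda$. Set $v_j=1+M^{-1/2}$ and $v_l=M^{-1/2}$ for $l\ne j$. In both cases $\ip\gamma v\ge1$.

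Large entries do not contribute to \eqref{eq:sub}. Indeed, $\theta'$ vanishes at them, and if one of them attains $\beta_l$, then $p_l<0$. Hence, along $(\hat v,v,0)$, the $l$-th bracket in \eqref{eq:sub} has slope $(1-q_l')v_l+q_l'v_l=v_l$ whenever $\gamma_l>0$. By \eqref{eq:a}, the first sum has nonpositive slope. So the slopes of $f_1$ are at most $-1$. The direction has norm at most $\sqrt8$, and \eqref{eq:f2slope} completes the proof.
\end{proof}

\begin{lemma}\label{l:t}
Suppose that $(x,r,s)$ minimizes the proximal objective of $f_1$ with respect to $s$, and that $\|(x,s)\|\le4R$. Then:
\begin{enumerate}
\item[(i)] $192t\le4+\sigma/\Lambda$ and $tC_0\Lambda\le R/4$;
\item[(ii)] if $p_l\ge0$ and $\beta_l\ge-1$ for some $l$, then $t\le1/(100\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{l:ridge} gives $t\le8\sqrt{1+s^2}/(K\Lambda)$, and $\sqrt{1+s^2}\le\min\{\sigma+4,5R\}$. This proves (i). In (ii), we also have $\sigma\le a_l-b_l\le502$.
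\end{proof}

In this subsection, the columns of each block are exposed in increasing order. Let $k$ be the number of exposed columns of the current block $j$. By \eqref{eq:later} and the shifts $i/N$,
\begin{equation}\label{eq:next}
\begin{gathered}
\text{if all unexposed entries are at most $1/(3N)$ in absolute value, then}\\
\text{$p_l<0$ for $l>j$, and no unexposed index other than $k+1$ attains $\beta_j$.}
\end{gathered}
\end{equation}
Thus a first-order call with $\|z_x\|\le5R$ is answered by exposing $u_{j,k+1}$. If $\|z_x\|>5R$, then $\chi H$ vanishes near $z$. So the first-order oracle can be simulated.

\begin{proposition}\label{p:global}
If $N^2\le\Lambda$, the global oracle can be simulated.
\end{proposition}

\begin{proof}
We show that every proximal point $(x,r,s)$ at $z$ has $x\in E+\R u_{j,k+1}$. This suffices: after exposing $u_{j,k+1}$, the procedure knows $f_1$ on $E\times\R^M\times\R$ and can minimize over this subspace.

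If $\|(x,s)\|\ge4R$, then $\partial(\chi H)=\{0\}$ and $x=z_x$. Otherwise, Lemma~\ref{l:t}(i) gives $\|z_x\|\le4R+tC_0\Lambda\le5R$. The optimality condition in $x$ is
\begin{equation}\label{eq:opt}
\omega x=z_x-t\chi g_x,\qquad\omega=1-t\kappa H,
\end{equation}
where $g_x$ is the $x$-part of a vector \eqref{eq:sub}. By \eqref{eq:C0} and Lemma~\ref{l:t}(i), $\omega\ge1/2$. For an unexposed $(l,i)$, equation \eqref{eq:opt} reads
\[
\omega\,\xi_{li}=\xi_{li}(z_x)+t\chi(1-\gamma_{l+1})N\frac{\partial a_{l+1}}{\partial\xi_{li}}+t\chi N\gamma_lq_l'\mu_{li},
\]
where the middle term is absent if $l=M$.

The first term is at most $\rho$ in absolute value and the others are nonnegative, so $\xi_{li}\ge-2\rho$. If the last term is nonzero, then $p_l\ge0$ and $\beta_l\ge-2\rho$. By Lemma~\ref{l:t}(ii), this term is therefore at most $8N/(100\Lambda)\le0.08/N$. By \eqref{eq:a} and Lemma~\ref{l:t}(i), it follows that $\xi_{li}\le1+192t\le100+\sigma/\Lambda$. So the middle term vanishes, again by \eqref{eq:a}. We conclude that
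\[
|\xi_{li}|\le2(\rho+0.08/N)\le1/(3N).
\]
By \eqref{eq:later} and \eqref{eq:next}, $g_x\in E+\R u_{j,k+1}$. By \eqref{eq:opt}, the same holds for $x$.
\end{proof}

\begin{proposition}\label{p:local}
If $N\le\Lambda$, the local oracle can be simulated.
\end{proposition}

\begin{proof}
Let $z_{r_j}$ be the $r_j$-coordinate of the center. By exposing at most three columns, we arrange that
\begin{equation}\label{eq:phase}
\frac{k+1}N-z_{r_j}\in\Big[\frac1N,\frac2N\Big]+\frac4N\Z .
\end{equation}
We return a minimizer $y=(x,r,s)$ of the proximal objective $Q$ over $W=E\times\R^M\times\R$. The warm start lies in $W$, so $y$ is no worse than it. It remains to show that $y$ is a local minimizer in the whole space. Since $z\in W$, this is clear if $\|(x,s)\|>4R$. Assume $\|(x,s)\|\le4R$.

We claim that, near $y$, the function $H$ does not depend on the unexposed entries. By \eqref{eq:later}, \eqref{eq:good} and \eqref{eq:next}, the only case to consider is that $p_j\ge0$ and index $k+1$ attains $\beta_j$. Then $t\le1/(100N)$ by Lemma~\ref{l:t}(ii). Since $f_1$ is $7$-Lipschitz in $r_j$, we get $|r_j-z_{r_j}|\le0.07/N$. Also $|\beta_j-(k+1)/N|\le\rho$. By \eqref{eq:phase}, $\beta_j-r_j$ lies in the interior of an interval on which $q$ is constant. So $b_j-r_j$ is constant near $y$, which proves the claim.

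Now take $y'\in W$ near $y$, and add a small vector $e\perp E$ to its $x$-part. This changes only unexposed entries, so $H$ is unchanged. The cutoff $\chi$ changes by at most $\|e\|^2/(2R^2)$. By \eqref{eq:C0} and Lemma~\ref{l:t}(i),
\[
Q\big(y'+(e,0,0)\big)\ge Q(y')+\Big(\frac1{2t}-\frac{C_0\Lambda}{2R}\Big)\|e\|^2\ge Q(y).\qedhere
\]
\end{proof}

\subsection{Stationary proximal points}\label{ss:st}

Let $N\le\Lambda^2$. The variables are now $(x,r)\in\R^d\times\R$, and we set $s=0$ in the formulas of Section~\ref{ss:frame}. For blocks of this size, the minimum is too sensitive to perturbations of unit norm. We replace it by a rounded average, which plays the role of the shifted median in \cite{K}.

For $y\in\R^N$, let $\beta(y)$ be the mean of the $N/4$ smallest entries of $y$. This function is $2/\sqrt N$-Lipschitz. Define
\[
b^0(y)=\sup\Big\{\lambda\in\R:\ \beta\Big(\big(\lfloor M(y_i-\lambda)+i/N\rfloor\big)_{i=1}^N\Big)\ge0\Big\}.
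\]
Then $|b^0-\beta|\le1/M$. The function $b^0$ is nondecreasing in each entry and satisfies $b^0(y+\lambda\mathbf 1)=b^0(y)+\lambda$. It is therefore $1$-Lipschitz in the maximum norm. Let $b$ be the convolution of $b^0$ with a smooth probability density supported in $[-\rho,\rho]^N$. Then $b$ is smooth, $|b-\beta|\le2/M$, and $\nabla b$ is a probability vector.

Call an index $i$ \emph{critical} at $y$ if $y_i-b^0(y)+i/(MN)$ is within $8\rho$ of $M^{-1}\Z$.

\begin{lemma}\label{l:critical}
On the cube $y+[-2\rho,2\rho]^N$, the function $b$ depends only on the entries that are critical at $y$. At most one index with $|y_i|\le\rho$ is critical.
\end{lemma}

\begin{proof}
If $\|y'-y\|_\infty\le3\rho$, then $|b^0(y')-b^0(y)|\le3\rho$. So $b^0(y')$ is determined by the values $\lambda$ within $4\rho$ of $b^0(y)$. For these $y'$ and $\lambda$, the floor is constant at every noncritical index. The first claim follows by convolution.

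If two distinct indices $i,i'$ with $|y_i|,|y_{i'}|\le\rho$ were critical, then $(i-i')/(MN)$ would be within $18\rho$ of $M^{-1}\Z$. But its distance to this set is at least $1/(MN)=20\rho$.
\end{proof}

Let $p_l=(a_l-b(\xi_l))_+$ and $\nu=(-\xi-\mathbf 1)_+/\sqrt N$, and define
\[
H(x)=\sqrt{1+\|p\|^2}-\sum_la_l+\sqrt{1+\|\nu\|^2}.
\]
The first two terms together are nonincreasing in every $\xi_{li}$, and so is the third. Since $M,N\le\Lambda^2$, the properties \eqref{eq:Hprop} hold. The function $G=\chi H$ has a Lipschitz gradient, with a constant $\ell_G$ that does not depend on $U$. We set
\[
\pi=\min\Big\{\frac1{2\ell_G},\ \frac\rho{C_0\Lambda\sqrt N}\Big\},\qquad f_1(x,r)=q_\pi(G(x)+r)-r .
\]
The function $f_1$ is $C^1$, is $O(\Lambda)$-Lipschitz, and differs from $G$ by at most $1$.

\begin{lemma}\label{l:nonstat2}
No point satisfying \eqref{eq:inner} and $c_M\le1/4$ is $(1,1/10)$-stationary.
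\end{lemma}

\begin{proof}
It suffices to find $e\in\R^d$ with $\|e\|\le1$ along which, on $\bar B(\bar x,1)$, the slopes of $H$ are at most $-1/3$ and those of $f_2$ are at most $1/6$. Indeed, along $(e,1/3)$ the slopes of $f_1$ are then
\[
q_\pi'\cdot\big(\ip{\nabla H}e+\tfrac13\big)-\tfrac13\le-\tfrac13 .
\]
We use the following elementary estimate. If $\|y-\bar y\|\le D$ and $\|\bar y\|\ge2D+1$, then
\begin{equation}\label{eq:angle}
\frac{\ip y{\bar y}}{\|\bar y\|\sqrt{1+\|y\|^2}}\ge\frac{\|\bar y\|-D}{\|\bar y\|+D+1}\ge\frac13 .
\end{equation}

Suppose first that $\|\nu(\bar x)\|\ge3$, and take $e=U\nu(\bar x)/\|\nu(\bar x)\|$. By monotonicity and \eqref{eq:angle} with $D=1$, the slopes of $H$ are at most $-1/3$. On the ball, $\ip ex\le1-\|\nu(\bar x)\|<0$, so the slopes of $f_2$ are nonpositive.

Now suppose that $\|\nu(\bar x)\|<3$. Then all entries are at least $-1-4\sqrt N\ge-N$ on the ball. We check that the partial derivatives of $H$ in the large entries vanish there. This is clear for $a$ and $\nu$. If $b(\xi_l)>500$, then $p_l=0$ nearby. If $b(\xi_l)\le500$, then $\beta(\xi_l)\le502$, so the $N/4$ smallest entries of $\xi_l$ are at most $(502+N)N/4\le5N^2$. An entry above $9N^2$ remains above them after the perturbation and rounding in the definition of $b$. Hence it does not affect $b$.

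By Lemma~\ref{l:front}, $\|p(\bar x)\|\ge298$. On the ball,
\[
\|p(x)-p(\bar x)\|\le96+2+4/\sqrt M\le102 .
\]
Take $v=p(\bar x)/\|p(\bar x)\|$ and $e=\hat v$. By the preceding paragraph, the slope of $H$ along $e$ is the same as if all entries of each $\xi_l$ grew at rate $v_l$. It is therefore at most $-\ip pv/\sqrt{1+\|p\|^2}$, which is at most $-1/3$ by \eqref{eq:angle}. The bound for $f_2$ is \eqref{eq:f2slope}.
\end{proof}

\begin{proposition}\label{p:stationary}
If $N\le\Lambda^2$, the first-order oracle and the stationary oracle can be simulated.
\end{proposition}

\begin{proof}
Consider a call at $z=(z_x,z_r)$, and let $X=E\cap\bar B(z_x,\rho/\sqrt N)$, with $E$ taken after the exposure that follows. If $\|z_x\|>5R$, we expose nothing, and $\nabla G=0$ on $X$. Otherwise we expose the unexposed index of the current block that is critical at $\xi_j(z_x)$, if there is one. By \eqref{eq:later}, \eqref{eq:good} and Lemma~\ref{l:critical}, $H$ is then independent of the unexposed entries near $X$. In both cases, $\nabla G$ maps $X$ into $E$ and is known on $X$. This answers first-order calls.

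For $0\le\mu\le\pi$, the map $x\mapsto z_x-\mu\nabla G(x)$ is a contraction of $X$. Its fixed point $x(\mu)$ is continuous in $\mu$. For $\mu>0$, it minimizes the convex function $G+\|\cdot-z_x\|^2/(2\mu)$, so $G(x(\mu))\le G(z_x)$. Given the stepsize $t$, put
\[
r(\mu)=z_r+t-\mu,\qquad u(\mu)=G(x(\mu))+r(\mu).
\]
Since $u(\pi)\le u(0)-\pi$, there is $\mu_1\in[0,\pi]$ with $q_\pi'(u(\mu_1))=0$. The continuous function $\mu-tq_\pi'(u(\mu))$ is nonpositive at $0$ and nonnegative at $\mu_1$, so it has a zero $\mu$. At $y=(x(\mu),r(\mu))$,
\[
t\nabla f_1(y)=\big(\mu\nabla G(x(\mu)),\ \mu-t\big)=z-y .
\]
So $y$ is an admissible answer, and the procedure can compute it.
\end{proof}

\subsection{The complexity of the three oracles}

We can now prove the main result.

\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le cL$ and $\varepsilon\Delta/L^2\le\delta\le\Delta/L$. The complexity $\mathcal N$ of finding a $(\delta,\varepsilon)$-stationary point of \eqref{eq:two} satisfies
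\[
c\,\frac\Delta{\delta\varepsilon}\Big(\frac L\varepsilon\Big)^\alpha\le\mathcal N\le C\,\frac\Delta{\delta\varepsilon}\Big(\frac L\varepsilon\Big)^\alpha,
\qquad
\alpha=\begin{cases}1/2&\text{for global oracles,}\\ 1&\text{for local oracles,}\\ 2&\text{for stationary oracles.}\end{cases}
\]
The lower bounds hold even if $f_2$ is convex and known to the algorithm. The upper bound for $\alpha=2$ uses only subgradients.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $Px=(x,x)/\sqrt2$ and $\phi(y_1,y_2)=f_1(\sqrt2y_1)+f_2(\sqrt2y_2)$. Then $F=\phi\circ P$, the function $\phi$ is $2L$-Lipschitz, and
\[
P^*\partial_{\delta/\sqrt2}\,\phi(Px)\subseteq\partial_\delta f_1(x)+\partial_\delta f_2(x).
\]
A global or local call for $\phi$ amounts to one call of the same type for each $f_i$. Apply Theorem~\ref{t:upper}, with radius $\delta/\sqrt2$, to a model \eqref{eq:three} with a single nonzero block. Take $(f,A)=(\phi,P)$ for global oracles, $(g,B)=(\phi,P)$ for local oracles, and $h=F$ for stationary oracles. Since $\delta L\le\Delta$, this gives the stated bounds.

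\emph{Lower bounds.} Let $N$ be the largest multiple of $4$ not exceeding $\Lambda^\alpha$. Use the instance of Section~\ref{ss:gl} if $\alpha\le1$, and that of Section~\ref{ss:st} if $\alpha=2$. For an absolute constant $C_1$, both terms are $C_1\Lambda$-Lipschitz and the gap is at most $C_1M$. The gap bound follows from \eqref{eq:Hprop} and the inequality $2|s|-\sqrt{1+s^2}\ge-1$.

Consider an algorithm that makes fewer than $MN/24$ calls, and fix its random seed. Answer its calls by Proposition~\ref{p:global}, \ref{p:local} or~\ref{p:stationary}. If \eqref{eq:good} ever fails, stop the simulation and give exact first-order answers and global proximal points from then on. In this way all answers are admissible.

The simulation takes at most $2MN$ steps. By Lemma~\ref{l:hidden}, for large $d$, property \eqref{eq:good} holds throughout with probability at least $3/4$. On this event the last block is never completed, so an output satisfying \eqref{eq:inner} has $c_M\le1/4$. By Lemma~\ref{l:nonstat1} or~\ref{l:nonstat2}, the output is not $(1,1/10)$-stationary. Averaging over the seed gives a fixed $U$ on which the algorithm succeeds with probability at most $1/4$.

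Finally, replace each $f_i$ by $10\delta\varepsilon f_i(\cdot/\delta)$. This preserves the oracle types and turns $(1,1/10)$-stationarity into $(\delta,\varepsilon)$-stationarity. Choose
\[
\Lambda=\Big\lfloor\frac L{10C_1\varepsilon}\Big\rfloor,\qquad M=\min\Big\{\Big\lfloor\frac\Delta{10C_1\delta\varepsilon}\Big\rfloor,\ \Lambda^2\Big\}.
\]
The rescaled terms are $L$-Lipschitz, and the gap is at most $\Delta$. For $c$ small enough, $N\ge32$. The hypothesis on $\delta$ says that $L/\varepsilon\le\Delta/(\delta\varepsilon)\le(L/\varepsilon)^2$, so $M$ is at least a constant multiple of $\Delta/(\delta\varepsilon)$. Hence $MN/24$ has the stated order.
\end{proof}

\begin{remark}
We close with the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item[(i)] The lower bound with $\alpha=2$ applies to the methods of \cite{AS}, for every choice of stepsizes and momentum. A better worst-case rate requires a restriction on which stationary proximal point is returned.
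\item[(ii)] The lower bounds hold also for the stronger criterion $\dist(0,\partial_\delta F(x))\le\varepsilon$. In our parameter range, the case $\alpha=2$ thus extends the bound of \cite{K} from zero-respecting algorithms to all randomized ones. Our upper bounds for $\alpha<2$ concern only the termwise criterion \eqref{eq:stat}.
\item[(iii)] Theorem~\ref{t:upper} holds for all $\delta,\varepsilon>0$. We prove its optimality only in the stated range, which contains every fixed $\delta\le\Delta/L$ once $\varepsilon$ is small enough.
\end{enumerate}
\end{remark}

\end{document}
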